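\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=75pt]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{defin}[theo]{Definition}
\newtheorem{main}{Main theorem}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Ff}{\mathcal{F}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\Pf}{Pf}

\title[Uniform perturbations of couples of Hamiltonians]{Almost dense orbits for uniform perturbations of generic couples of Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

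\begin{abstract}
Mandorino proved that the flows of a fixed non-degenerate Hamiltonian $H_1$ and of a $C^k$-generic $H_2$, with $k$ large, act transitively. We show that after a perturbation of such an $H_2$ of small size $\delta$ in the $C^0$ norm there is still an open orbit which is $O(\delta)$-dense in a given compact set of regular points of $H_1$. The same degree argument shows that a family of $C^2$ Hamiltonians which separates points has an open dense orbit.

On $\R^4$, a couple satisfying Mandorino's rank condition may lose its almost dense orbits when $H_1$ is uniformly perturbed too. However, let $H_1$ be continuous and not constant on any open set. Then, for a Baire-generic continuous $H_2$ and any finite list of open sets, all $C^2$ couples uniformly close enough to $(H_1,H_2)$ have a forward trajectory visiting these sets in order.
\end{abstract}

\maketitle
\tableofcontents

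Throughout, $(N,\omega)$ is a connected, second countable symplectic manifold without boundary, of dimension $2d\ge2$. We realize it as a closed submanifold of some $\R^M$, and distances and balls in $N$ refer to the Euclidean norm. The space $C^0(N)$ has the topology of uniform convergence on compact sets.

\section{Introduction}

This paper is about what remains of the transitivity of a couple of Hamiltonians after a perturbation which is small only in the uniform norm. Its starting point is a theorem of Mandorino \cite{Man}, the Hamiltonian counterpart of a result of Lobry \cite{Lob72} on generic couples of vector fields.

Let $K_1,K_2\in C^2(N)$ have Hamiltonian vector fields $X_{K_i}$ and local flows $\phi^t_{K_i}$. The \emph{orbit} of $z\in N$ is the set of all the points
\[
\phi^{t_n}_{K_{i_n}}\circ\dots\circ\phi^{t_1}_{K_{i_1}}(z),\qquad n\ge1,\quad t_1,\dots,t_n\in\R .
\]
Orbits of larger families, or of families of vector fields, are defined likewise. Allowing only positive times, or only negative times, gives the \emph{reachable sets} $\Oo^+(z)$ and $\Oo^-(z)$. A \emph{trajectory} is a finite concatenation of integral curves of $X_{K_1}$ and $X_{K_2}$, all run forward, and its \emph{duration} is the sum of their times.

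Call $H_1$ \emph{non-degenerate} if it is of class $C^{4d+1}$ and its critical set $N_0$ is covered by countably many $C^2$ submanifolds of codimension at least $d+1$. Mandorino shows that, for such an $H_1$ and for $k\ge4d$, the couple $(H_1,H_2)$ has a single orbit unless $H_2$ lies in a rectifiable subset of positive codimension of $C^k(N)$. Such subsets are meager, see \cite[Section 2.2]{Man}. For compact $N$ he obtains the same result for reachable sets.

Now replace $H_2$ by a function $K_2$ which is only uniformly close to it. Nothing is then known about the value of $X_{K_2}$ at any point, let alone about brackets. Transitivity itself can be lost: it is enough to make $K_2$ constant near a critical point of $H_1$. We ask whether the single orbit can be broken into small pieces, or whether one large orbit has to survive.

\begin{main}[One Hamiltonian is perturbed]\label{main:one}
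Let $H_1$ be non-degenerate and $k\ge4d$. For every $H_2$ outside a rectifiable subset of codimension $\ge1$ of $C^k(N)$, and every compact $Q\subseteq N\setminus N_0$, there are $C,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and $K_2\in C^2(N)$ satisfies $|K_2-H_2|\le\delta$, then $(H_1,K_2)$ has an open orbit $O$ at distance at most $C\delta$ from every point of $Q$.

If $N$ is compact, then moreover $\Oo^+(z)$ has full measure in $O$ for almost every $z\in O$.
\end{main}

As $N_0$ is nowhere dense, one can make $O$ meet finitely many prescribed open sets. Section \ref{sect:one} gives a more precise statement, under Assumption \ref{ass:rank} below. In that statement the rate $C\delta$ is optimal, and the volume of $O$ may be arbitrarily small (Example \ref{ex:sharp}). The method also gives a criterion of Rashevski-Chow type whose hypothesis involves no derivatives.

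\begin{main}[Separating families]\label{main:sep}
A family of $C^2$ Hamiltonians which separates the points of $N$ has an open dense orbit.
\end{main}

There may be other orbits, as the functions $q^3,p^3$ on $\R^2$ show.

If $H_1$ is uniformly perturbed too, Assumption \ref{ass:rank} no longer guarantees an almost dense orbit, at least when $N$ is not compact (Example \ref{ex:wall}). A generic statement remains true, provided that genericity is understood in $C^0(N)$. Say that a couple $(H_1,H_2)$ of continuous functions is \emph{$C^0$-transitive} if, for every finite list $U_1,\dots,U_m$ of non-empty open sets, it has a neighborhood in $C^0(N)\times C^0(N)$ in which every $C^2$ couple has a trajectory visiting $U_1,\dots,U_m$ in this order.

\begin{main}[Both Hamiltonians are perturbed]\label{main:both}
Let $H_1\in C^0(N)$. The set
\[
\{H_2\in C^0(N):(H_1,H_2)\text{ is $C^0$-transitive}\}
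\]
is residual if and only if $H_1$ is not constant on any non-empty open set.
\end{main}

This statement is time-oriented, although $N$ need not be compact. The trajectory can even be required to have arbitrarily small duration (Theorem \ref{theo:both}). We do not know whether, on a compact manifold, every transitive smooth couple is $C^0$-transitive; see Remark \ref{rem:open}.
\medbreak

There are two main ingredients. The first is the classical fact that the Jacobian of $2d$ functions is the Pfaffian of their Poisson brackets. We deduce from it that a proper map whose components have flows preserving the orbits has a well-defined degree \emph{on each open orbit separately} (Proposition \ref{prop:degree}). For instance, if $F\colon\R^{2d}\to\R^{2d}$ is $C^2$ and $|F(z)-z|\le\delta$, these degrees add up to one. Hence the Hamiltonians $F_1,\dots,F_{2d}$ have an open orbit meeting every ball of radius larger than $\delta$. The analogue for divergence-free fields is false (Example \ref{ex:volume}). On a manifold we build a suitable map from a partition of unity, as is done in dimension theory.

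The second ingredient, used for Main theorem \ref{main:both}, is the energy-capacity inequality of Hofer and Lalonde-McDuff \cite{Hof,LM}. It produces an integral curve with prescribed approximate endpoints, but says nothing on where the curve goes in between. We confine the curve by applying the inequality to a Hamiltonian which is supported in a thin tube and is locally a function of $K_1$ and $K_2$.

Let us mention the closest earlier work known to us, besides \cite{Man}. The stability of controllability is classical when the perturbation is small at the level of vector fields \cite{Sus76}. The robust transitivity results of Nassiri and Pujals \cite{NP} also control derivatives. Van der Schaft \cite{vdS} showed that for Hamiltonian systems the rank conditions for observability and for accessibility are equivalent. In the setting of Main theorem \ref{main:sep}, a rank argument gives only that the union of all open orbits is dense. The $C^0$-rigidity of the Poisson bracket is due to Cardin-Viterbo and Entov-Polterovich \cite{CV,EP}. Chords of one Hamiltonian flow between two sets which persist under $C^0$ perturbations were studied by Buhovsky, Entov and Polterovich \cite{BEP}. Finally, the passage from orbits to reachable sets by conservation of volume goes back to Lobry \cite{Lob74}.
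\medbreak

It remains to state the only property of a generic couple which is used in Main theorem \ref{main:one}. It is available because Mandorino obtains full rank by bracketing with $H_1$ alone.

\begin{ass}\label{ass:rank}
We have $H_1\in C^3(N)$ and $H_2\in C^2(N)$, and $\Omega\subseteq N$ is a connected open set such that, for each $z\in\Omega$, the covectors
\[
d_zH_1,\qquad d_z(H_2\circ\phi^t_{H_1})\quad\text{for all $t$ such that $\phi^t_{H_1}(z)$ is defined},
\]
span $T_z^*N$.
\end{ass}

\section{Notation and preliminaries}

We use the convention $\iota_{X_H}\omega=dH$. The volume form is $\mu=\omega^d/d!$.

\subsection{The Orbit Theorem. Adapted functions}

By the Orbit Theorem \cite{Sus73,Ste}, each orbit of a family of $C^1$ vector fields is an injectively immersed $C^1$ submanifold, to which the fields of the family are tangent.

\begin{defin}
Fix a family $\Kk\subseteq C^2(N)$. A $C^1$ vector field on an open subset of $N$ is \emph{adapted} to $\Kk$ if each of its integral curves lies in one orbit of $\Kk$. A $C^2$ function $F$ on an open subset of $N$ is adapted if $X_F$ is. A $C^2$ map into a manifold is adapted if its components in every chart are.
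\end{defin}

Being adapted is a local property, because intervals are connected.

\begin{lemma}\label{lemma:adapted}
\begin{itemize}
\item[(i)] If $Y_1,\dots,Y_l$ are adapted fields and $a_1,\dots,a_l$ are $C^1$ functions, then $Y=\sum a_iY_i$ is adapted. In particular, a smooth function of finitely many adapted functions is adapted.
\item[(ii)] If $K_1,K_2\in\Kk$ and $K_1$ is $C^3$, then $K_2\circ\phi^t_{K_1}$ is adapted on its domain.
\item[(iii)] If the differentials at $z$ of some adapted functions span $T^*_zN$, the orbit of $z$ is open.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The field $Y$ restricts to a continuous vector field on each orbit of $Y_1,\dots,Y_l$. Peano's theorem gives, through each point, a local integral curve inside that orbit. Since $Y$ is $C^1$, this is its only local integral curve through the point. Finally, each orbit of $Y_1,\dots,Y_l$ lies in an orbit of $\Kk$.

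(ii) The function is $C^2$, and $\phi^t_{K_1}$ sends the integral curves of its field to integral curves of $X_{K_2}$.

(iii) Compose the flows of $2d$ of these functions with independent differentials. The inverse function theorem, applied to the $2d$ times, shows that $z$ is interior to its orbit. The flows of $\Kk$ carry this property to the other points of the orbit.
\end{proof}

\subsection{The Relaxation Theorem}

We need the following form of a standard result, see \cite[Chapter 8]{AS}.

\begin{lemma}\label{lemma:relax}
Let $K_1,K_2\in C^2(N)$, and let $\gamma\colon[0,T]\to N$ solve
\[
\dot\gamma=a_1(t)X_{K_1}(\gamma)+a_2(t)X_{K_2}(\gamma)
\]
with $a_1,a_2\ge0$ continuous. There are trajectories of duration $\int_0^T(a_1+a_2)$ which start at $\gamma(0)$, stay arbitrarily close to $\gamma([0,T])$, and end arbitrarily close to $\gamma(T)$.
\end{lemma}

\begin{proof}
Cut $[0,T]$ into $n$ equal intervals $I$. For each of them in turn, follow $X_{K_1}$ for the time $\int_Ia_1$ and then $X_{K_2}$ for the time $\int_Ia_2$. The fields are Lipschitz near $\gamma$, so each step makes an error $O(n^{-2})$. By Gronwall's lemma the total error is $O(n^{-1})$.
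\end{proof}

\subsection{The energy-capacity inequality}

Lalonde and McDuff \cite{LM} proved the following, on an arbitrary symplectic manifold. For each compact set $B$ with non-empty interior there is $e(B)>0$ such that, if a compactly supported smooth Hamiltonian $(G_t)_{0\le t\le T}$ satisfies $\int_0^T(\max G_t-\min G_t)\,dt<e(B)$, then its time-$T$ map $\psi$ satisfies $\psi(B)\cap B\ne\emptyset$. The next consequence is well known.

\begin{lemma}\label{lemma:chord}
Let $F\in C_c^\infty(N)$ and $T>0$, and let $U,U'$ be open sets with $\phi_F^T(U)\cap U'\neq\emptyset$. Then $\phi_{F'}^T(U)\cap U'\ne\emptyset$ for every $F'\in C^2_c(N)$ such that $\sup|F'-F|$ is small enough.
\end{lemma}

\begin{proof}
Take a closed ball $B\subseteq U\cap\phi_F^{-T}(U')$, and suppose that $2T\sup|F'-F|<e(B)$. If $F'$ is smooth, the isotopy $\phi_F^{-t}\circ\phi_{F'}^t$ is generated by $(F'-F)\circ\phi_F^t$, so $\phi^T_{F'}(B)$ meets $\phi_F^T(B)$. Since $B$ is compact, this conclusion passes to $C^2$ limits.
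\end{proof}

\subsection{The generic rank condition}

\begin{prop}\label{prop:generic}
Let $H_1$ be non-degenerate and $k\ge4d$. For $H_2$ outside a rectifiable subset of codimension $\ge1$ of $C^k(N)$, Assumption \ref{ass:rank} holds with $\Omega=N\setminus N_0$.
\end{prop}

\begin{proof}
By \cite[Lemma 13 and the proof of Theorem 11]{Man}, outside such a subset the covectors $d_zH_1$ and $d_z(X_{H_1}^jH_2)$, $0\le j\le4d-2$, span $T_z^*N$ for every $z\notin N_0$. Here $X_{H_1}$ acts as a derivation. Let $v\in T_zN$ be annihilated by all the covectors of Assumption \ref{ass:rank}. Differentiating $j$ times at $t=0$ gives $d_z(X_{H_1}^jH_2)\,v=0$, hence $v=0$. The closed set $N_0$ has zero $(2d-1)$-dimensional Hausdorff measure, so its complement is connected.
\end{proof}

\section{The case of one perturbed Hamiltonian}\label{sect:one}

Main theorem \ref{main:one} follows from Proposition \ref{prop:generic} and from the case $K_1=H_1$ of the next statement. Main theorem \ref{main:sep} is contained in the one after it.

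\begin{theo}\label{theo:one}
Let $H_1,H_2,\Omega$ satisfy Assumption \ref{ass:rank}, and let $Q\subseteq\Omega$ be compact. There are $C,\delta_0>0$ and a compact set $L'\subseteq N$ with the following property. Suppose that $0<\delta\le\delta_0$ and that $K_1\in C^3(N)$, $K_2\in C^2(N)$ satisfy
\[
\|K_1-H_1\|_{C^1(L')}\le\delta,\qquad \|K_2-H_2\|_{C^0(L')}\le\delta .
\]
Then $(K_1,K_2)$ has an open orbit $O$ such that:
\begin{itemize}
\item[(i)] (time-unoriented case) every non-empty connected subset of $Q$, and in particular every point, is at Hausdorff distance at most $C\delta$ from a connected subset of $O$;
\item[(ii)] (time-oriented case) if $N$ is compact, there is an open set $O^*\subseteq O$, of full measure in $O$, such that $O^*\subseteq\Oo^+(z)$ for every $z\in O^*$.
\end{itemize}
\end{theo}

\begin{theo}\label{theo:sep}
Let $\Ff\subseteq C^0(N)$ be a family whose common level sets are totally disconnected, and let $U_1,\dots,U_m$ be non-empty open sets. There are $F_1,\dots,F_l\in\Ff$ and $\delta>0$ such that any $C^2$ functions $K_1,\dots,K_l$ with $|K_i-F_i|\le\delta$ have an open orbit meeting all the $U_j$.

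If moreover $\Ff\subseteq C^2(N)$, then $\Ff$ has an open dense orbit.
\end{theo}

Both theorems rest on the three results below, in which ``adapted'' and ``orbit'' refer to an arbitrary family $\Kk\subseteq C^2(N)$. The first one produces adapted bump functions, and the second one turns them into a large orbit. The third one is the degree argument behind the second.

\begin{lemma}\label{lemma:bump}
Let $D\subseteq N$ be open and relatively compact, $z\in D$ and $\eta>0$. Let $\Phi\colon\overline D\to\R^l$ be continuous, with $|\Phi-\Phi(z)|\ge4\eta$ on $\partial D$. Suppose that an adapted map $\Psi$, defined near $\overline D$, satisfies $|\Psi-\Phi|\le\eta$ on $\overline D$. Then there is an adapted function $\rho\ge0$ on $N$, supported in $D$, which is a smooth function of $\Psi$ on $D$ and is positive on $\{x\in D:|\Phi(x)-\Phi(z)|<\eta\}$.
\end{lemma}

\begin{prop}\label{prop:cover}
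Let $\Omega\subseteq N$ be open and connected, and $Q\subseteq\Omega$ compact. There are a compact set $L\subseteq\Omega$ and $r_0>0$, independent of $\Kk$, with the following property. Let $0<r\le r_0$, and suppose that for each $z\in L$ there is an adapted function $\rho_z\ge0$ on $N$ which is positive at $z$ and vanishes outside $B(z,r)$. Then there is an open orbit $O$ such that:
\begin{itemize}
\item[(a)] every non-empty connected subset of $Q$ is at Hausdorff distance at most $3r$ from a connected subset of $O$;
\item[(b)] at some point of $O$ the differentials of the $\rho_z$ span the cotangent space.
\end{itemize}
\end{prop}

\begin{prop}\label{prop:degree}
Let $W,V\subseteq N$ be open, with $V$ connected, and let $\pi\colon W\to V$ be a proper adapted map of non-zero degree. There is an open orbit $O$, containing a regular point of $\pi$, with the following property. For every non-empty connected open set $V'\subseteq V$, some connected component of $O\cap\pi^{-1}(V')$ has dense image in $V'$.
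\end{prop}

\begin{proof}[{\bf Proof of Theorem \ref{theo:one}}]
Take $L$ and $r_0$ from Proposition \ref{prop:cover}. By Assumption \ref{ass:rank}, for each $w\in L$ there are finitely many times $t_j$ such that
\[
\Phi=\big(H_1,H_2\circ\phi_{H_1}^{t_1},\dots,H_2\circ\phi_{H_1}^{t_l}\big)
\]
is an immersion at $w$. Hence $|\Phi(x)-\Phi(y)|\ge c|x-y|$ on some closed ball $\overline B(w,2r_w)$, with $c>0$. Cover $L$ by finitely many balls $B(w,r_w)$ and use the same $c$ for all of them. Let $L'$ be a compact neighborhood of all the arcs $\phi^t_{H_1}(x)$, with $x$ in one of the closed balls and $t$ between $0$ and one of the corresponding times $t_j$.

On $L'$ we have $|X_{K_1}-X_{H_1}|=O(\delta)$. We apply Gronwall's lemma, which needs only a Lipschitz constant for $X_{H_1}$. For small $\delta$, it shows that $\phi^{t_j}_{K_1}$ is defined on the corresponding closed ball, sends it into $L'$, and is $O(\delta)$-close to $\phi^{t_j}_{H_1}$ there. Since $H_2$ is Lipschitz on $L'$, the map
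\[
\Psi=\big(K_1,K_2\circ\phi_{K_1}^{t_1},\dots,K_2\circ\phi_{K_1}^{t_l}\big)
\]
satisfies $|\Psi-\Phi|\le C_1\delta$ on that ball, with $C_1$ independent of $K_1,K_2$ and $\delta$. By Lemma \ref{lemma:adapted}, $\Psi$ is adapted to $\{K_1,K_2\}$.

Set $r=4C_1\delta/c$, and choose $\delta_0$ so that $r$ is smaller than $r_0$ and than the chosen radii $r_w$. If $z\in L\cap B(w,r_w)$, Lemma \ref{lemma:bump} applies with $D=B(z,r)$ and $\eta=C_1\delta$. Proposition \ref{prop:cover} now gives an open orbit $O$ satisfying (i), with $C=12C_1/c$.
\medbreak

Suppose that $N$ is compact, and write $\phi_i^t=\phi^t_{K_i}$. Each $d\rho_z$ is a combination of the differentials of the components of a map $\Psi$. So, by Proposition \ref{prop:cover}(b), there are $z_*\in O$ and times $t_1<\dots<t_l$ such that the vectors
\begin{equation}\label{eq:vectors}
X_{K_1}(z_*),\qquad X_{K_2\circ\phi_1^{t_j}}(z_*),\quad 1\le j\le l,
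\end{equation}
span $T_{z_*}N$. Choose $t_0<t_1$ and $t_{l+1}>t_l$, and consider
\[
\Theta(x,u,s)=\phi_1^{t_{l+1}-t_l+u}\circ\phi_2^{s_l}\circ\phi_1^{t_l-t_{l-1}}\circ\dots\circ\phi_2^{s_1}\circ\phi_1^{t_1-t_0}(x).
\]
At $x=\phi_1^{t_0}(z_*)$ and $(u,s)=0$, the derivatives of $\Theta$ in $u,s_1,\dots,s_l$ are the images of the vectors \eqref{eq:vectors} under $d\phi_1^{t_{l+1}}$. Thus $\Theta$ is a submersion in $(u,s)$ there, and also at a nearby value of $(u,s)$ for which all the times are positive. The implicit function theorem gives non-empty open sets $U,U'\subseteq O$ with $U'\subseteq\Oo^+(x)$ for all $x\in U$.

The set $E^+=\bigcup_{x\in U'}\Oo^+(x)$ is open, and $\phi_i^t(E^+)\subseteq E^+$ for $t>0$. These two sets have the same finite volume. Therefore $E^+$ coincides, up to a null set, with its image under any element of the group generated by the two flows. Countably many such images cover $O$, so $E^+$ has full measure in $O$. The same holds for $E^-=\bigcup_{x\in U}\Oo^-(x)$. From any point of $E^-$ one reaches $U$, then all of $U'$, and then all of $E^+$. We take $O^*=E^+\cap E^-$.
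\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{theo:sep}}]
Let $Q$ consist of one point $q_j$ in each $U_j$, and take $L,r_0$ from Proposition \ref{prop:cover} with $\Omega=N$. Choose $r\le r_0$ such that $B(q_j,4r)\subseteq U_j$ for all $j$.

Let $z\in L$, and let $S$ be the common level set through $z$. The set $S\cap\overline B(z,r/2)$ is compact and totally disconnected, so it has a relatively open and closed subset which contains $z$ and lies in $B(z,r/2)$. A small neighborhood $D$ of this subset satisfies $\overline D\subseteq B(z,r/2)$ and $\partial D\cap S=\emptyset$. By compactness of $\partial D$, there are $\eta>0$ and a finite tuple $\Phi$ of elements of $\Ff$ with $|\Phi-\Phi(z)|\ge4\eta$ on $\partial D$.

Finitely many of the open sets $\{x\in D:|\Phi(x)-\Phi(z)|<\eta\}$ cover $L$. Let $F_1,\dots,F_l$ be the functions which they involve, and let $\delta$ be the least of the corresponding $\eta$. Given $K_1,\dots,K_l$, Lemma \ref{lemma:bump} provides the functions required by Proposition \ref{prop:cover}, because $D\subseteq B(x,r)$ for every $x\in D$. This proves the first assertion.

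If $\Ff\subseteq C^2(N)$ we may take $K_i=F_i$. An orbit of $\Ff$ with non-empty interior is open, so $\Ff$ has an open orbit $O$. For every non-empty open set $U$, the first assertion gives an orbit meeting both $O$ and $U$. Hence $O$ meets $U$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:bump}}]
Let $f\ge0$ be a smooth function on $\R^l$ which is positive exactly on the open ball of center $\Phi(z)$ and radius $2\eta$. On $\partial D$ we have $|\Psi-\Phi(z)|\ge3\eta$, so $f\circ\Psi$ vanishes near $\partial D$. Set $\rho=f\circ\Psi$ on $D$ and $\rho=0$ elsewhere. This function is adapted by Lemma \ref{lemma:adapted}(i), and it is positive where required.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:cover}}]
Choose a connected open set $V\supseteq Q$ with compact closure in $\Omega$, and a compact neighborhood $L\subseteq\Omega$ of $\overline V$. Choose $r_0$ so small that:
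\begin{itemize}
\item the nearest-point projection $R$ onto $N$ is smooth on the $r_0$-neighborhood of $L$ in $\R^M$;
\item the points of $N$ at distance at most $r_0$ from $Q$ lie in $V$;
\item the points of $N$ at distance at most $2r_0$ from $\overline V$ lie in $\interior L$.
\end{itemize}
Given the functions $\rho_z$, select finitely many points $z_j\in L$ with $\sum_j\rho_{z_j}>0$ on $L$. For $x\in L$ and $0\le s\le1$ set
\[
\beta(x)=\frac{\sum_j\rho_{z_j}(x)\,z_j}{\sum_j\rho_{z_j}(x)}\in\R^M,\qquad \pi_s(x)=R\big((1-s)x+s\beta(x)\big).
\]
We have $|\beta(x)-x|<r$, and therefore $|\pi_s(x)-x|<2r$. In particular $\pi_s(\partial L)$ never meets $\overline V$. Since $\pi_0$ is the identity, the restriction $\pi$ of $\pi_1$ to $W=\interior L\cap\pi_1^{-1}(V)$ is a proper map of degree one onto $V$. It is adapted, because $\pi_1=R\circ\beta$ is a smooth function of the $\rho_{z_j}$.

Let $O$ be the orbit given by Proposition \ref{prop:degree}. It contains a regular point of $\pi$, which proves (b). Let $Z\subseteq Q$ be non-empty and connected, and let $V'\subseteq V$ be the component containing $Z$ of the open $r$-neighborhood of $Z$ in $N$. Some connected set $E\subseteq O\cap\pi^{-1}(V')$ has dense image in $V'$. Every point of $E$ is then within $3r$ of $Z$, and every point of $Z$ is within $2r$ of $E$. This proves (a).
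\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:degree}}]
Let $\alpha$ be a smooth $(2d-1)$-form on $V$, and define a $C^1$ vector field $Y$ on $W$ by
\[
\iota_Y\mu=\pi^*\alpha .
\]
We first show that \emph{$Y$ is adapted}. For any $C^1$ functions $F_1,\dots,F_{2d}$ we have
\begin{equation}\label{eq:pf}
dF_1\wedge\dots\wedge dF_{2d}=\pm\Pf\big(\{F_i,F_j\}\big)\,\mu,
\end{equation}
with a universal sign. Indeed, if $A$ is their Jacobian matrix in a Darboux chart and $J$ is the standard symplectic matrix, then the matrix of brackets is $AJA^{T}$, whose Pfaffian is $\det A\cdot\Pf J$.

Let $\pi^1,\dots,\pi^{2d}$ be the components of $\pi$, and $\alpha_j$ the coefficients of $\alpha$, in a chart of $V$. For every smooth function $f$,
\[
(Yf)\,\mu=df\wedge\pi^*\alpha=\sum_j(\alpha_j\circ\pi)\;df\wedge d\pi^1\wedge\dots\wedge\widehat{d\pi^j}\wedge\dots\wedge d\pi^{2d}.
\]
Apply \eqref{eq:pf} to each term, and expand the Pfaffian along the row of $f$. We get $Yf=\sum_ia_i\,X_{\pi^i}f$, where the $a_i$ are universal polynomials in the $C^1$ functions $\alpha_j\circ\pi$ and $\{\pi^k,\pi^l\}$. So locally $Y=\sum_ia_iX_{\pi^i}$, and $Y$ is adapted by Lemma \ref{lemma:adapted}(i).
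\medbreak

Next we define the degrees. Let $O$ be any open orbit, $V'\subseteq V$ a non-empty connected open set, and $E$ a union of components of $O\cap\pi^{-1}(V')$. Suppose that $\alpha$ has compact support in $V'$. Since $\pi$ is proper, $Y$ has compact support in $\pi^{-1}(V')$. Its flow therefore preserves $\pi^{-1}(V')$. It also preserves $O$, hence each component of $O\cap\pi^{-1}(V')$, hence the set $E_0=E\cap\supp Y$, which has finite volume. By Liouville's formula,
\[
\int_E\pi^*d\alpha=\int_{E_0}d\,\iota_Y\mu=\frac{d}{dt}\Big|_{t=0}\mu\big(\phi_Y^t(E_0)\big)=0 .
\]
No regularity of $\partial E$ is needed here. As $V'$ is connected, every compactly supported smooth $2d$-form on $V'$ with zero integral is such a $d\alpha$. Thus there is a number $n(E,V')$ such that
\begin{equation}\label{eq:degree}
\int_E\pi^*\nu=n(E,V')\int_{V'}\nu
\end{equation}
for all smooth $2d$-forms $\nu$ with compact support in $V'$. If $n(E,V')\ne0$, then $\pi(E)$ meets the support of every $\nu$ with non-zero integral, so it is dense in $V'$.
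\medbreak

Finally, take $\nu$ compactly supported in $V$ with integral one. The form $\pi^*\nu$ vanishes at the critical points of $\pi$. The regular points lie in open orbits by Lemma \ref{lemma:adapted}(iii), and there are at most countably many open orbits. Hence
\[
0\ne\deg\pi=\int_W\pi^*\nu=\sum_{O\text{ open orbit}}n(O\cap W,V).
\]
Choose $O$ with $n(O\cap W,V)\neq0$. It must contain a regular point of $\pi$. Given $V'$, take $\nu$ compactly supported in $V'$ with integral one. By \eqref{eq:degree}, the number $n(O\cap W,V)$ is the sum of the numbers $n(E,V')$ over the components $E$ of $O\cap\pi^{-1}(V')$. One of these is non-zero, and the corresponding component has dense image.
\end{proof}

\section{The case of two perturbed Hamiltonians}\label{sect:both}

We now prove Main theorem \ref{main:both}, with an additional bound on the duration. Fix $H_1\in C^0(N)$. For a list $\mathcal U=(U_1,\dots,U_m)$ of non-empty open sets and $\tau>0$, let $\mathcal G(\mathcal U,\tau)$ be the set of the $H_2\in C^0(N)$ with the following property: every $C^2$ couple in some neighborhood of $(H_1,H_2)$ in $C^0(N)\times C^0(N)$ has a trajectory of duration less than $\tau$ visiting $U_1,\dots,U_m$ in this order.

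\begin{theo}\label{theo:both}
\begin{itemize}
\item[(i)] If $H_1$ is not constant on any non-empty open set, then every $\mathcal G(\mathcal U,\tau)$ is open and dense in $C^0(N)$.
\item[(ii)] Otherwise, there is a non-empty open set of $H_2\in C^0(N)$ for which $(H_1,H_2)$ is not $C^0$-transitive.
\end{itemize}
\end{theo}

Main theorem \ref{main:both} follows by letting the $U_i$ range over a countable base of the topology. The proof uses the next lemma, which approximates $H_2$, along a tube through the $U_i$, by a function which is locally a non-increasing function of $H_1$. The monotonicity is what will make the trajectory run forward.

\begin{lemma}\label{lemma:tube}
Let $H_1$ be as in (i), and let $H_2\in C^0(N)$ and $\eta>0$. There exist a chart $(s,w)$ of $N$ with range $\R\times\R^{2d-1}$, a tube $\Tt=\{-1<s<2,\ |w|<\epsilon\}$, numbers $0<\sigma_1<\dots<\sigma_m<1$ and $\delta_1,\Lambda>0$, and a continuous function $G[K]$ on $\Tt$ for each continuous $K$ with $|K-H_1|<\delta_1$ on $\Tt$, such that:
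\begin{itemize}
\item[(a)] $\Tt\cap\{s=\sigma_i\}\subseteq U_i$ for each $i$;
\item[(b)] $|G[H_1]-H_2|<\eta$ and $|G[K]-G[H_1]|\le\Lambda|K-H_1|$ on $\Tt$;
\item[(c)] if $K$ is $C^2$, so is $G[K]$, and $dG[K]=-\theta\,dK$ for a continuous function $\theta\colon\Tt\to[0,\Lambda]$.
\end{itemize}
\end{lemma}

\begin{proof}[{\bf Proof of Theorem \ref{theo:both}}]
(i) Openness follows from the definition. Given $H_2$ and $\eta>0$, we construct $\tilde H_2\in\mathcal G(\mathcal U,\tau)$ with $|\tilde H_2-H_2|\le4\eta$. Apply Lemma \ref{lemma:tube}, and set $T=\tau/(2+\Lambda)$.

We start with a small Hamiltonian whose flow runs along the axis $\{w=0\}$. At the points of the axis the form $\iota_{\partial_s}\omega$, which annihilates $\partial_s$, can be written as $\sum_i\lambda_i(s)\,dw_i$. The function $\ell=\sum_i\lambda_i(s)w_i$ therefore satisfies $\ell=0$ and $X_\ell=\partial_s$ on the axis. Let $\kappa\colon N\to[0,1]$ be smooth, compactly supported in $\Tt$, and equal to $1$ near the segment $\Gamma=[0,1]\times\{0\}$. Let $\chi\colon\R\to\R$ be smooth, with $0\le\chi'\le1$, $\chi=0$ on $(-\infty,\eta]$ and $\chi'(2\eta)=1$. Set
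\[
f=\eta\,\kappa\Big(2+\sin\frac{\ell}{\eta T}\Big),\qquad F=\chi\circ f .
\]
Then $0\le f\le3\eta$, and on $\Gamma$ we have $f=2\eta$ and $X_F=\partial_s/T$. Hence $\phi_F^T$ sends the point $(0,0)$ of $U=\Tt\cap\{s<\sigma_1\}$ to the point $(1,0)$ of $U'=\Tt\cap\{s>\sigma_m\}$.

Let $\kappa_1\colon N\to[0,1]$ be continuous, compactly supported in $\Tt$, and equal to $1$ on an open set $D\supseteq\supp\kappa$. Define
\[
\tilde H_2=(1-\kappa_1)H_2+\kappa_1G[H_1]+f .
\]
By (b) we have $|\tilde H_2-H_2|\le4\eta$. On $D$ we have $f=\tilde H_2-G[H_1]$.

Now let $K_1,K_2$ be $C^2$ functions with $|K_1-H_1|<\delta$ and $|K_2-\tilde H_2|<\delta$ on the compact set $\overline\Tt$, where $\delta\le\delta_1$ and $(1+\Lambda)\delta<\eta$. On $D$ set
\[
f_K=K_2-G[K_1],\qquad F_K=\chi\circ f_K .
\]
By (b), $|f_K-f|\le(1+\Lambda)\delta<\eta$. So $F_K$ vanishes on $D\setminus\supp\kappa$, and it extends by zero to a $C^2$ function on $N$, compactly supported in $\Tt$, with $|F_K-F|\le(1+\Lambda)\delta$. By (c), on $D$ we have
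\begin{equation}\label{eq:cone}
X_{F_K}=\chi'(f_K)\,\big(\theta X_{K_1}+X_{K_2}\big).
\end{equation}
The two coefficients in \eqref{eq:cone} extend continuously by zero to $N$. They are non-negative, and their sum is at most $1+\Lambda$.

If $\delta$ is small enough, Lemma \ref{lemma:chord} gives an integral curve of $X_{F_K}$ going from $U$ to $U'$ in time $T$. It stays in $\Tt$, which contains the support of $F_K$. By \eqref{eq:cone} and Lemma \ref{lemma:relax}, the couple $(K_1,K_2)$ has a trajectory in $\Tt$ from $U$ to $U'$, of duration at most $(1+\Lambda)T<\tau$. Along this trajectory the coordinate $s$ takes the values $\sigma_1,\dots,\sigma_m$ in this order. By (a), this proves that $\tilde H_2\in\mathcal G(\mathcal U,\tau)$.
\medbreak

(ii) Suppose that $H_1$ is constant near the closure of a small ball $D$ with center $z_0$. The conditions $H_2(z_0)>1$ and $\max_{\partial D}H_2<-1$ define a non-empty open subset of $C^0(N)$. For $H_2$ in this subset, put $U_1=D\cap\{H_2>1\}$ and $U_2=N\setminus\overline D$. Every neighborhood of $(H_1,H_2)$ contains a smooth couple with $K_1$ constant near $\overline D$ and $|K_2-H_2|<1$ on $\overline D$. For this couple the set $D\cap\{K_2>0\}$ is invariant under both flows. It contains $U_1$ and does not meet $U_2$.
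\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:tube}}]
We use twice the fact that, on a connected manifold of dimension at least two, compactly supported diffeomorphisms act transitively on ordered tuples of distinct points. First, it gives a chart $(s,w)$, not necessarily symplectic, and numbers $0<\sigma_1<\dots<\sigma_m<1$ with $(\sigma_i,0)\in U_i$.

Choose $\epsilon_0>0$ and a subdivision $-1=s_0<\dots<s_n=2$, containing the $\sigma_i$, such that $H_2$ oscillates by less than $\eta$ on each cell
\[
C_j=[s_{j-1},s_j]\times\{|w|\le\epsilon_0\}.
\]
Put $c_j=H_2(s_j,0)$. The interior of $C_j$ contains two points $x_j,y_j$ with $H_1(x_j)\ne H_1(y_j)$, which we label so that
\[
\big(H_1(y_j)-H_1(x_j)\big)(c_j-c_{j-1})\le0 .
\]
Compose the chart with a diffeomorphism supported in the interiors of the cells, so as to have $x_j=(a_j,0)$ and $y_j=(b_j,0)$ with $s_{j-1}<a_j<b_j<s_j$. This changes neither the cells nor the points $(s_j,0)$.

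By the choice of labels, there is a smooth non-increasing function $h_j\colon\R\to\R$, with values between $c_{j-1}$ and $c_j$, which equals $c_{j-1}$ near $H_1(x_j)$ and $c_j$ near $H_1(y_j)$. Let $\Lambda>0$ bound all the $|h_j'|$. Choose $\epsilon<\epsilon_0$ and $\delta_1$ so small that (a) holds, and that $h_j$ is constant on the $2\delta_1$-neighborhood of each of the intervals $H_1(\Tt\cap\{s=a_j\})$ and $H_1(\Tt\cap\{s=b_j\})$. With $b_0=-1$ and $a_{n+1}=2$, define on $\Tt$
\[
G[K]=\begin{cases}
h_j\circ K&\text{where }a_j\le s\le b_j,\quad 1\le j\le n,\\
c_j&\text{where }b_j\le s\le a_{j+1},\quad 0\le j\le n.
\end{cases}
\]
The function $h_j\circ K$ equals $c_{j-1}$ near the slice $s=a_j$ and $c_j$ near the slice $s=b_j$, and $h_j'\circ K$ vanishes near both. So the pieces fit together, and (c) holds with $\theta=-h'_j\circ K$ on the first kind of piece and $\theta=0$ on the second. On $C_j\cap\Tt$ the function $G[H_1]$ lies between two values taken by $H_2$ on $C_j$, which gives the first inequality in (b). The second one follows from $|h_j'|\le\Lambda$.
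\end{proof}

\section{Examples}

\begin{ex}[The rate in Theorem \ref{theo:one} is optimal, and the orbit may be thin]\label{ex:sharp}
Let $d\ge2$ and $N=S^2\times(S^1)^{2d-2}$, with a product of standard symplectic forms. Write its points as $(\zeta,h,\xi)$, with $(\zeta,h)\in S^2\subseteq\mathbb C\times\R$ and $\xi_j\in S^1\subseteq\mathbb C$. Take
\[
H_1=h,\qquad H_2=\operatorname{Re}\Big(\zeta+\sum_{j=1}^{2d-2}\zeta^{j+1}\xi_j\Big).
\]
The flow of $H_1$ rotates $\zeta$ at constant speed. Up to constant factors, the functions $\zeta$ and $\zeta^{j+1}\xi_j$ are thus Fourier coefficients of $t\mapsto H_2\circ\phi^t_{H_1}$. Together with $h$ they form an immersion of $\Omega=\{\zeta\ne0\}$, so Assumption \ref{ass:rank} holds.

Let $A\subseteq S^1$ be a union of $n$ equal and equally spaced open arcs, filling a proportion $1-\epsilon$ of the circle, with $0<\epsilon\le\frac12$. Let $\sigma\colon S^1\to S^1$ be smooth, constant on each arc, and within $O(1/n)$ of the identity. Define $K_2$ by replacing each $\xi_j$ with $\sigma(\xi_j)$ in $H_2$. Then $|K_2-H_2|=O(1/n)$, uniformly in $\epsilon$.

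For $\xi\in A^{2d-2}$, the sphere $S^2\times\{\xi\}$ is invariant under the flows of $H_1$ and $K_2$. So some point of $Q=\{h=0\}$ is at distance at least $c/n$ from all the open orbits, with $c>0$ fixed. Moreover, the open orbits fill a proportion at most $(2d-2)\epsilon$ of the volume of $N$.
\end{ex}

\begin{ex}[The $C^1$ norm in Theorem \ref{theo:one} cannot be replaced by the $C^0$ norm]\label{ex:wall}
On $\R^4$, with $\omega=dq\wedge dp+dx\wedge dy$, take
\[
H_1=q\lambda,\qquad H_2=p,\qquad\text{where }\lambda=2+\tanh(x+py).
\]
We have $X_{H_1}H_2=-\lambda$ and $X^2_{H_1}H_2=\lambda y\cosh^{-2}(x+py)$. The four coordinates are smooth functions of $H_1$, $H_2$ and these two functions. As in Proposition \ref{prop:generic}, Assumption \ref{ass:rank} holds with $\Omega=\R^4$.

Given $\delta>0$, let $\sigma$ be smooth, with $\sigma=0$ on $[-\delta,\delta]$ and $|\sigma(q)-q|\le2\delta$. Let $a,b\colon\R\to[0,1]$ be smooth, supported in $(-\delta,0)$ and $(0,\delta)$ respectively, with the same integral $I>0$. Set
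\[
K_1=\sigma(q)\lambda,\qquad K_2=p+\delta\big(a(q)\sin u+b(q)\cos u\big),\qquad\text{where }u=\frac{3}{\delta I}\,y\,e^{x^2}.
\]
Then $|K_i-H_i|\le6\delta$ on all of $\R^4$.

Along the flow of $K_2$ we have $\dot q=1$ and $\dot u=0$. The function $\xi=\int_0^xe^{-v^2}dv$ takes its values in $(-1,1)$, and it satisfies $\dot\xi=3I^{-1}(a\cos u-b\sin u)$. On an integral curve crossing the slab $\{|q|\le\delta\}$, it would change by $3\cos u$ in the first half and by $-3\sin u$ in the second. One of these numbers exceeds $2$ in absolute value, so no integral curve crosses the slab. Since $X_{K_1}$ vanishes on the slab, no orbit of $(K_1,K_2)$ meets both $\{q<-\delta\}$ and $\{q>\delta\}$.

By Theorem \ref{theo:one}, the couple $(H_1,K_2)$ does have an orbit meeting both half-spaces when $\delta$ is small. So that theorem holds even when no integral curve of $X_{K_2}$ follows those of $X_{H_2}$ across the slab.
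\end{ex}

\begin{ex}[Conservation of volume is not enough]\label{ex:volume}
Let $g$ be a smooth $1$-periodic function of mean one, supported in $(0,\frac12)+\mathbb Z$, and put $g_n(v,v')=g(nv)\,g(nv'+\frac12)$. The fields
\[
g_n(y,z)\,\partial_x,\qquad g_n(z,x)\,\partial_y,\qquad g_n(x,y)\,\partial_z
\]
on $\R^3$ are divergence-free. Each differs from the corresponding coordinate field by the rescaling of a fixed periodic field of mean zero, hence by the curl of a potential of uniform size $O(1/n)$. Their supports are pairwise disjoint, so all their orbits are lines or points.
\end{ex}

\begin{rem}\label{rem:open}
In Example \ref{ex:wall} the integral curves of $X_{K_2}$ escape to infinity. No such wall exists on a compact manifold. Indeed, suppose that a composition $\psi$ of flows of smooth $H_1,H_2$ sends a closed ball $B\subseteq U_1$ into $U_2$. For a smooth couple uniformly close to $(H_1,H_2)$, the same composition $\psi'$ is close to $\psi$ in Hofer's bi-invariant metric. As in Lemma \ref{lemma:chord}, $\psi'(B)$ then meets $\psi(B)$, so some orbit meets both $U_1$ and $U_2$.

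This argument gives nothing for three open sets. We leave open whether, for a given transitive smooth couple on a compact manifold, an orbit through three prescribed open sets survives all uniformly small perturbations of both Hamiltonians.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AS} A.~Agrachev and Yu.~Sachkov, \emph{Control theory from the geometric viewpoint}, Springer, 2004.

\bibitem{BEP} L.~Buhovsky, M.~Entov and L.~Polterovich, Poisson brackets and symplectic invariants, \emph{Selecta Math.} 18 (2012), 89--157.

\bibitem{CV} F.~Cardin and C.~Viterbo, Commuting Hamiltonians and Hamilton-Jacobi multi-time equations, \emph{Duke Math. J.} 144 (2008), 235--284.

\bibitem{EP} M.~Entov and L.~Polterovich, $C^0$-rigidity of Poisson brackets, arXiv:0712.2913.

\bibitem{Hof} H.~Hofer, On the topological properties of symplectic maps, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115 (1990), 25--38.

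\bibitem{LM} F.~Lalonde and D.~McDuff, The geometry of symplectic energy, \emph{Ann. of Math.} 141 (1995), 349--371.

\bibitem{Lob72} C.~Lobry, Une propri\'et\'e g\'en\'erique des couples de champs de vecteurs, \emph{Czechoslovak Math. J.} 22 (1972), 230--237.

\bibitem{Lob74} C.~Lobry, Controllability of nonlinear systems on compact manifolds, \emph{SIAM J. Control} 12 (1974), 1--4.

\bibitem{Man} V.~Mandorino, Generic transitivity for couples of Hamiltonians, arXiv:1301.1020.

\bibitem{NP} M.~Nassiri and E.~Pujals, Robust transitivity in Hamiltonian dynamics, arXiv:1108.6012.

\bibitem{Ste} P.~Stefan, Accessible sets, orbits, and foliations with singularities, \emph{Proc. London Math. Soc.} 29 (1974), 699--713.

\bibitem{Sus73} H.~Sussmann, Orbits of families of vector fields and integrability of distributions, \emph{Trans. Amer. Math. Soc.} 180 (1973), 171--188.

\bibitem{Sus76} H.~Sussmann, Some properties of vector field systems that are not altered by small perturbations, \emph{J. Differential Equations} 20 (1976), 292--315.

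\bibitem{vdS} A.~van der Schaft, Controllability and observability for affine nonlinear Hamiltonian systems, \emph{IEEE Trans. Automat. Control} 27 (1982), 490--492.

\end{thebibliography}

\end{document}
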